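# A Counting Proof of the Risk Bound for Anomaly Search in Hierarchical Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the Bayes risk bound of Gafni, Cohen and Zhao for the TASKS algorithm. The algorithm locates one anomalous leaf in a binary tree from independent samples, assuming a known Kolmogorov-Smirnov (KS) gap between the normal and anomalous distributions at every level. The proof rests on a deterministic observation: at each level, every correct step except at most one undoes a mistake made at an adjacent level. With the prescribed sample sizes used at all levels, each level is therefore visited a bounded number of times on average. This controls both the sample complexity and the error probability. Our coefficient for the size of the search space is no larger than the original one. The original coefficient for the detection accuracy is shown to be unattainable, and ours is within a factor of four of the best possible for this algorithm.**

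***Index Terms*—Anomaly detection, Bayes risk, random walk on a tree.**

## I. Introduction

Gafni, Cohen and Zhao [1] introduced Tree-based Anomaly Search using KS statistics (TASKS) to find one process of unknown distribution among $M$ processes. The algorithm walks on a tree of aggregated observations, using cheap tests at the upper levels and an expensive test at the leaves. Their main theorem bounds the Bayes risk, at cost $c$ per sample, by
$$Ac\log_2 M+Bc\ln\frac{\log_2 M}{c}+O(c).$$
In this letter we derive this bound by counting edge crossings. The proof covers every tree depth, every $c\in(0,1)$ and all admissible thresholds, with the sample-size constants of [1]. The printed statement needs three corrections, which we list after Theorem 1 and show to be necessary in Sec. V.

Backtracking walks for noisy search go back to Feige, Raghavan, Peleg and Upfal [2], who classify steps as toward or away from the target. We use the same classification. The drift of the distance to the target readily bounds the total number of steps by $O(\log M)$. This alone does not give the theorem, which also requires the expected number of expensive leaf tests to be $O(1)$.

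The proof in [1] follows Wang, Cohen and Zhao [3], whose approach is also used in [4], [5]. It partitions the tree into subtrees, introduces a last passage time for each, applies a large-deviation bound to the walk, and sums the tails twice. The resulting bound on visits to normal leaves is $O(\log M)$, while [1, Eq. (21)] charges for only one leaf test.

We replace that analysis by a single inequality that holds on every sample path, (9) below. It treats all levels at once, so it also supplies the $O(1)$ bound on leaf tests. Balancing the crossings of an edge in its two directions is a classical device for walks on the line [6], [7], and our contribution is its level-by-level use in this problem. The only results we quote are two standard inequalities for i.i.d. samples. The use of the Dvoretzky-Kiefer-Wolfowitz inequality for the local tests is taken from [1].

## II. System Model and Problem Formulation

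The $M=2^L$ processes, $L\ge1$, are the leaves of a complete binary tree. The leaves are at level $0$ and the root is at level $L$. Exactly one leaf, the *target*, is anomalous. A node at level $l$ yields real-valued samples with cumulative distribution function (CDF) $G_l$ if it is the target or an ancestor of the target. Every other node at that level is *normal* and yields samples with CDF $F_l$. Given the target, each new sample is independent of the earlier ones.

The CDFs $F_l$ are known. The CDFs $G_l$ are arbitrary and unknown, subject to
$$\|F_l-G_l\|\ge\Delta\quad\text{for all } l,\tag{1}$$
where $\|\cdot\|$ is the supremum norm and $\Delta>0$ is known.

Write $\mathbb P_m$ and $\mathbb E_m$ for probability and expectation when the target is leaf $m$, and let $\pi_m$ be the prior probability of that leaf. A strategy that takes $\tau$ samples and then declares leaf $\delta$ has Bayes risk
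$$R=\sum_{m=1}^M\pi_m\big(\mathbb P_m(\delta\ne m)+c\,\mathbb E_m[\tau]\big),\qquad 0<c<1.\tag{2}$$

## III. The TASKS Algorithm

The algorithm of [1] has sample sizes $N_1,\dots,N_L$ and thresholds $\gamma_0,\dots,\gamma_{L-1}$, indexed here as in [1, Sec. IV]. The walk starts at the root. A *step* from a node at level $l\ge1$ has two phases.

*The inference phase:* Draw $N_l$ fresh samples from each of the two children. The KS statistic of a child is $\|\hat F-F_{l-1}\|$, where $\hat F$ is the empirical CDF of its samples.

*The search phase:* If both statistics are below $\gamma_{l-1}$, move to the parent, the root being its own parent. Otherwise, move to the child with the larger statistic. Moving to a leaf ends the search and declares that leaf.

The proof allows any fixed rule for ties between the two statistics, or between a statistic and the threshold.

## IV. Performance Analysis

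Call a step a *mistake* if it neither ends the search nor reduces the tree distance to the target. Let $q$ be the largest probability that a step from a given node at a level $l\ge2$ is a mistake, with $q=0$ if $L=1$. Set
$$K=\frac1{1-3q},\qquad \eta=\Delta-\gamma_0 .$$

*Theorem 1:* In the model of Sec. II, let $0<\gamma_l<\Delta$ for all $l$, and suppose that
$$\max\left\{\frac{1.38}{\gamma_{l-1}^2},\frac{1.38}{(\Delta-\gamma_{l-1})^2}\right\}<N_l\le N_{\max},\qquad 2\le l\le L,\tag{3}$$
$$N_1>\frac1{2\gamma_0^2}\ln\frac Lc .\tag{4}$$
Then $1\le K\le4$, and the Bayes risk of TASKS satisfies
$$R\le 2Kc\,(N_{\max}L+N_1)+Kc\left(4+\frac{N_{\max}+3}{\eta^2}\right).\tag{5}$$
In particular, if $N_1$ is the least integer satisfying (4), or exceeds it by $O(1)$, then
$$R\le Ac\log_2M+Bc\ln\frac{\log_2M}{c}+O(c),\tag{6}$$
where
$$A=2KN_{\max}\le 8N_{\max},\qquad B=K/\gamma_0^2\le4/\gamma_0^2 .$$
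For fixed $N_{\max}$, $\gamma_0$ and $\Delta$, the $O(c)$ term is uniform in $M$, $c$, the prior and the distributions.

Inequality (6) is the bound of [1, Theorem 1]. Our statement differs from the printed one in three respects:

1. Condition (3) is imposed for $2\le l\le L$, where the printed range is $2<l<L$.
2. The requirement in (6) that $N_1$ be close to its lower limit is made explicit.
3. The value $B=1/(2\gamma_0^2)$ is replaced by $K/\gamma_0^2$.

*Proof:* Fix the target $m$. We use the following two published inequalities, valid for every $\varepsilon>0$.

If $\hat H$ is the empirical CDF of $N$ i.i.d. samples from any CDF $H$, the Dvoretzky-Kiefer-Wolfowitz inequality [8] with Massart's constant [9] gives
$$\mathbb P(\|\hat H-H\|\ge\varepsilon)\le2e^{-2N\varepsilon^2}.\tag{7}$$
If $\bar Y$ is the average of $N$ i.i.d. Bernoulli variables, Hoeffding's inequality [10] gives, for either fixed sign,
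$$\mathbb P\big(\pm(\bar Y-\mathbb E\bar Y)\ge\varepsilon\big)\le e^{-2N\varepsilon^2}.\tag{8}$$

*Step 1: Mistakes are rare.*

*Lemma 1:* We have $q\le1/4$. The expected total number of mistakes made from level $1$ is at most $\mu=1/(2N_1\eta^2)$.

*Proof:* For $l\ge2$, let $\varepsilon=\min\{\gamma_{l-1},\Delta-\gamma_{l-1}\}$. By (3) and (7), with probability at least
$$(1-2e^{-2.76})^2>(13/15)^2>3/4,$$
the empirical CDF of each child is at distance less than $\varepsilon$ from its true CDF. A normal child then has statistic below $\gamma_{l-1}$, and by (1) an anomalous child has statistic above $\gamma_{l-1}$. The step is therefore toward the target.

From level $1$, the only possible mistake is a failure to stop at the parent of the target. This requires the target's statistic to be at most $\gamma_0$. Given $\Delta'\in(\gamma_0,\Delta)$, choose $x$ with $|G_0(x)-F_0(x)|\ge\Delta'$. In a failure, the target's empirical CDF at $x$ deviates from its mean $G_0(x)$ by at least $\Delta'-\gamma_0$ in the direction of $F_0(x)$. Applying (8) and letting $\Delta'\uparrow\Delta$ bounds the probability of a failure by $e^{-2N_1\eta^2}$.

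For $j$ such mistakes to occur, the first $j$ steps from this node must all be failures. Their expected number is thus at most
$$\sum_{j\ge1}e^{-2jN_1\eta^2}=\frac1{e^{2N_1\eta^2}-1}\le\mu.\qquad\blacksquare$$

*Step 2: Counting the steps at each level.*

Fix $n$, and consider the first $n$ steps, or all steps if the search ends earlier. Let $T_l$ be the number of these taken from level $l$. Let $W_l$ be the number of mistakes among those $T_l$ steps, with $W_0=W_{L+1}=0$.

*Lemma 2:* On every sample path,
$$T_l\le1+W_{l-1}+W_l+W_{l+1},\qquad1\le l\le L.\tag{9}$$

*Proof:* Since the walk starts at the root of a tree, the crossings of any edge alternate in direction, and the first is downward. Consider the $T_l-W_l$ steps from level $l$ that are not mistakes. Each crosses an edge, because staying at the root is a mistake.

At most one of them is the first crossing of its edge. Indeed, for $l\ge2$ only one edge leads down from level $l$ toward the target, and for $l=1$ a downward step ends the search.

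Each of the others reverses the preceding crossing of its edge. Neither of these two crossings ends the search, since an edge to a leaf is crossed at most once. The later crossing is thus toward the target, so the earlier one was a mistake, made from level $l-1$ or $l+1$. Distinct steps reverse distinct crossings. Hence $T_l-W_l\le1+W_{l-1}+W_{l+1}$. $\blacksquare$

Let $t_l=\mathbb E_m[T_l]\le n$. Every step uses fresh samples, so $\mathbb E_m[W_l]\le qt_l$ for $l\ge2$. By Lemma 1, $\mathbb E_m[W_1]\le\mu$.

Put $t=\max_lt_l$ and $s=\sum_{l\ge2}t_l$. Take expectations in (9). Maximizing over $l$ and summing over $l\ge2$ give, respectively,
$$t\le1+\mu+3qt,\qquad s\le L-1+\mu+3qs.$$
Both $t$ and $s$ are finite, and $3q\le3/4$. Therefore $1\le K\le4$ and
$$t\le K(1+\mu),\qquad s\le K(L-1+\mu).\tag{10}$$
These bounds do not depend on $n$. By monotone convergence they hold for the entire search, to which $t_l$ and $s$ refer from now on. In particular, the search ends almost surely.

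*Step 3: The Bayes risk.*

A step from level $l$ takes $2N_l$ samples. By (10) and $N_1\ge1$,
$$\mathbb E_m[\tau]\le2N_{\max}s+2N_1t_1\le2K(N_{\max}L+N_1)+K\,\frac{N_{\max}+1}{\eta^2}.\tag{11}$$

A step from level $1$ declares a wrong leaf only if one of at most two normal leaves has statistic at least $\gamma_0$. By (7), this has probability at most $4e^{-2N_1\gamma_0^2}$ given the past. Summing over the steps and using (4) and (10),
$$\mathbb P_m(\delta\ne m)\le4e^{-2N_1\gamma_0^2}\,t_1\le K\left(4+\frac2{\eta^2}\right)\frac cL .\tag{12}$$

Substituting (11) and (12) into (2) proves (5). Setting $2N_1=\gamma_0^{-2}\ln(L/c)+O(1)$ gives (6). $\square$

We close with two comments on the parameters. First, (12) has a spare factor $1/L$, so (5) holds under the weaker condition $N_1>\ln(1/c)/(2\gamma_0^2)$. Second, Step 2 needs $q<1/3$, which is more than the bias $q<1/2$ used in last-passage arguments. The constant $1.38$ of [1] already guarantees this.

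## V. Comparison With the Original Statement

Nothing in this section is needed for the proof of Theorem 1.

*The constant $A$:* For $L\ge2$, the value in [1] is $2DN_{\max}$, where
$$D=(1-e^{-2u^2})^{-2},\qquad u=2p_{\min}-1.$$
Here $p_{\min}$ is the least probability, taken over the levels in (3), that a step goes toward the target without the help of tie-breaking. The first paragraph of the proof of Lemma 1 gives $3/4\le p_{\min}\le1-q$.

For $y\ge0$, the inequality $\tanh y\le y$ rearranges to $1-e^{-2y}\le2y/(1+y)$. Hence
$$1-e^{-2u^2}\le\frac{2u^2}{1+u^2}\le u\le1-2q .$$
Since $q\le1/4$, we get $1/D\le(1-2q)^2\le1-3q$. Thus $K\le D$, and our $A$ is no larger than that of [1].

*The range of levels:* Let every $F_l$ be uniform on $[0,1]$ and every $G_l$ the point mass at $1/2$, with $\Delta=1/2$ and $\gamma_l=1/4$. An anomalous child always has statistic $1/2$. A normal child sampled $N$ times has statistic above $1/2$ with probability at least $2^{-N}$, since it suffices that all its samples fall below $1/2$. When $N=1$, this probability is one.

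Take $L=3$, so that the printed range $2<l<L$ imposes no condition. If $N_3=1$, the root always sends the walk to the wrong child. If $N_2=1$, the walk never moves up from level $2$, so with probability at least $2^{-N_3}$ its first step traps it in the wrong half of the tree. In both cases $R$ stays bounded away from zero as $c\to0$, contrary to (6). Neither endpoint of (3) can be omitted.

*The size of $N_1$ and the constant $B$:* Every completed search includes a step from level $1$, so
$$R\ge2cN_1>\frac c{\gamma_0^2}\ln\frac Lc .$$
The first inequality shows that (6) needs an upper limit on $N_1$. Letting $c\to0$ with $M$ and $N_2,\dots,N_L$ fixed, the second shows that any valid $B$ is at least $1/\gamma_0^2$. The printed value $1/(2\gamma_0^2)$ is therefore unattainable, and ours is within a factor $K\le4$ of the best possible.

The printed value would fail even if a step from level $1$ were charged only $N_1$ samples. Take the distributions above with $L=2$ and a fixed $N_2$ satisfying (3). With probability at least $2^{-N_2}(1-2c)$, the walk first visits the wrong node at level $1$ and leaves it without stopping. The expected number of steps from level $1$ is then at least $1+2^{-N_2}(1-2c)$, which does not tend to $1$ as $c\to0$.

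## VI. Conclusion

Pairing correct steps with the mistakes they undo gives the pathwise inequality (9). Under the sample sizes (3), it bounds the expected number of steps at each level by a constant independent of $M$ and $c$. The sample complexity, the error probability and the Bayes risk bound of TASKS all follow from this count.
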